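# ON THE EXACT MINIMUM WIDTH FOR BENIGN LOSS LANDSCAPES OF DEEP RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How wide must a deep network be for a good approximation not merely to exist, but to be reachable from every initial network without crossing a loss barrier? We determine this width for ReLU networks with $k$ outputs when, as in minimum-width theorems, depth is free, so that identity layers may be inserted. For convex losses on $d$-dimensional polyhedra in any ambient dimension, the least width that excludes spurious valleys is $\max\{2d+2,k\}$, and the least width that makes all sublevel sets connected is $\max\{2d+2,k+1\}$. At every width from $2$ to $2d+1$, even a linear target can have a valley that survives the insertion of any number of layers. For population risks in $L^p$ on $\mathbb R^n$, the two widths are $\max\{n,k,2\}$ and $\max\{n,k\}+1$. In both settings, each further neuron gives exactly one more degree of connectivity. The upper bounds follow from a lifting theorem: every deformation of the computed function can be followed, to any accuracy and in families, by a deformation of the weights.

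## 1 INTRODUCTION

Minimum-width theorems identify the narrowest networks of unrestricted depth that approximate every target (Hanin & Sellke, 2017; Park et al., 2021; Cai, 2023; Hwang, 2025; Chu & Weinkove, 2026). For ReLU networks on $[0,1]^d$ with $k$ outputs, this width is $\max\{d,k,2\}$ in $L^p$ (Kim et al., 2024), and it is $k$ in the uniform norm when $k\ge 2d+2$ (Anonymous, 2026). These theorems say that good weights exist. They do not say whether good weights can be reached from given ones without raising the loss, or whether two good networks are joined by a path of good networks, as is observed in practice (Garipov et al., 2018; Draxler et al., 2018). The standard guarantees for these properties need a width that grows with the number of samples or with the accuracy. We ask for their minimum width when depth is the free resource.

Our starting point is the geometry of Anonymous (2026). That paper calls a direction *good* if no line in that direction meets the data twice. Along a good direction, a ReLU network can move the data freely with no additional neuron. Good directions exist for $d$-dimensional data at width $2d+2$, and an explicit arrangement of flat patches has none at width $2d+1$. There, this arrangement marks only the limit of a proof. We show that $2d+2$ is a true threshold of the loss landscape, and that the patches produce barriers against all networks.

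The upper bounds require three new steps. An arbitrary initial network may have merged data points, and this must be undone while its output barely changes. The updates along good directions must be switched on continuously and consistently across a family of networks. Finally, at the sharp width, a direction chosen continuously along a family need not stay good, so we must update along directions in which one line meets the data twice.

**Contributions.** The networks are fully connected, with width $m$ and no skip connections. Landscape properties are understood up to insertion of identity layers (Section 2), and $0$-connected means path connected.

1. On $d$-dimensional data, in any ambient dimension, the exact conditions for all convex losses are
$$\boxed{\text{no spurious valleys}\iff m\ge\max\{2d+2,k\},\qquad i\text{-connected sublevel sets}\iff m\ge\max\{2d+2,k+1\}+i.}$$
2. For population risks on $\mathbb R^n$, the exact conditions are $m\ge\max\{n,k,2\}$ and $m\ge\max\{n,k\}+1+i$. Thus the minimum width for $L^p$ approximation already excludes spurious valleys.
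3. Both upper bounds follow from a statement that involves no loss: paths and homotopies in function space lift approximately to weight space (Theorem 2).
4. For $2\le m\le 2d+1$, we construct a spurious valley for a linear target, which the network can represent exactly (Proposition 14).

**Relation to prior results.** *Loss landscapes.* On $N$ samples, a layer of width $N$ excludes spurious valleys (Venturi et al., 2019; Nguyen, 2019). A first layer of width $N+1$ gives connected sublevel sets for pyramidal networks with activations such as Leaky-ReLU (Nguyen, 2021). Smaller widths suffice to connect solutions that satisfy additional conditions (Kuditipudi et al., 2019; Nguyen et al., 2021). For population risks of shallow networks, barriers decay as the width grows (Freeman & Bruna, 2017; Baturin, 2026), but spurious valleys can occur at every width (Venturi et al., 2019). These results fix the depth, so ours do not contain them. Lu et al. (2020) study overparameterization by depth for a mean-field model of residual networks. Inserting identity layers is the Net2Net operation of Chen et al. (2016), and Bai et al. (2022) show that such insertions preserve critical points.

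*Minimum width.* The case of a single path in Theorem 2 contains the ReLU upper bounds of Anonymous (2026, Theorem 9) and Kim et al. (2024) quoted above. We build on the max–min strings of Hanin & Sellke (2017), on the cutting procedure of Kim et al. (2024), and on the linking obstruction of Ren & Lim (2026).

Table 1: Exact minimum widths of ReLU networks of unrestricted depth with $k$ outputs.

| Setting | Property | Width | Source |
|---|---|---|---|
| $[0,1]^d$, uniform, $k\ge2d+2$ | universality | $k$ | Anonymous (2026) |
| $[0,1]^n$, $L^p$ | universality | $\max\{n,k,2\}$ | Kim et al. (2024) |
| $d$-dimensional data | no spurious valleys | $\max\{2d+2,k\}$ | this paper |
| $d$-dimensional data | $i$-connected | $\max\{2d+2,k+1\}+i$ | this paper |
| population risk on $\mathbb R^n$ | no spurious valleys | $\max\{n,k,2\}$ | this paper |
| population risk on $\mathbb R^n$ | $i$-connected | $\max\{n,k\}+1+i$ | this paper |

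## 2 PRELIMINARIES

We write $\rho$ for ReLU, $\|\cdot\|$ for the maximum norm and the associated supremum norm, and $|\cdot|$ for the Euclidean norm. Fix the width $m$. Let $\Theta_L$ be the vector space of tuples $\theta=(A_1,\dots,A_{L+1})$ of affine maps $\mathbb R^n\to\mathbb R^m\to\dots\to\mathbb R^m\to\mathbb R^k$, and put
$$F_\theta=A_{L+1}\circ\rho\circ A_L\circ\dots\circ\rho\circ A_1 .$$
The *refinement* $\theta^{[q]}\in\Theta_{qL}$ has $q-1$ identity maps inserted after each of $A_1,\dots,A_L$. It computes the same function, because $\rho\circ\rho=\rho$.

A *problem* is a function space $\mathcal F$ with a continuous convex loss $\mathcal L:\mathcal F\to\mathbb R$. We consider two classes.

- *Problems on $d$-dimensional data*, $d\ge0$. Here $\mathcal F=C(X,\mathbb R^k)$, where $X$ is a finite union of simplices of dimension at most $d$ in some $\mathbb R^n$. Examples are the uniform error on $[0,1]^d$ and, for $d=0$, all convex empirical risks.
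- *Population problems on $\mathbb R^n$.* Here $\mathcal F=L^p(\mu,\mathbb R^k)$, where $p\in[1,\infty)$ is fixed and $\mu$ is a probability measure with compact support $X\subset\mathbb R^n$. An example is the expected square loss.

Put $S_L(c)=\{\theta\in\Theta_L:\mathcal L(F_\theta)<c\}$. A problem has *no spurious valleys* if, for all $L$, $c$, $\theta\in S_L(c)$ and $c'>\inf_{\mathcal F}\mathcal L$, some refinement $\theta^{[q]}$ is joined to $S_{qL}(c')$ by a path in $S_{qL}(c)$. This includes the requirement that networks approach the infimum over $\mathcal F$.

A problem has *$i$-connected sublevel sets* if, for all $L$, $c$, $0\le i'\le i$ and continuous $\gamma:\mathbb S^{i'}\to S_L(c)$, some refinement $\gamma^{[q]}$ is null-homotopic in $S_{qL}(c)$. For $i=0$, this says that any two networks of loss below $c$ are, after refinement, joined by a path of loss below $c$.

Throughout, $P=[0,1]^j$. A *family* depends continuously on its parameter, which is $\omega\in P$ or $(\omega,t)\in P\times[0,1]$.

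## 3 EXACT MINIMUM WIDTHS FROM A LIFTING THEOREM

This section states the main results and reduces the upper bounds to a lifting property.

**Theorem 1 (Exact minimum widths).** *Let $d,i\ge0$ and $n,k,m\ge1$.*

1. *Every problem on $d$-dimensional data has no spurious valleys if and only if $m\ge\max\{2d+2,k\}$. Every such problem has $i$-connected sublevel sets if and only if $m\ge\max\{2d+2,k+1\}+i$.*
2. *Every population problem on $\mathbb R^n$ has no spurious valleys if and only if $m\ge\max\{n,k,2\}$. Every such problem has $i$-connected sublevel sets if and only if $m\ge\max\{n,k\}+1+i$.*

The next statement is an approximate homotopy lifting property, in the terminology of Coram & Duvall (1977).

**Theorem 2 (Lifting).** *Suppose that either*

- *$\mathcal F=C(X,\mathbb R^k)$ for $d$-dimensional data, $m\ge2d+2$, and $m\ge\max\{2d+1,k\}+j$; or*
- *$\mathcal F=L^p(\mu,\mathbb R^k)$ on $\mathbb R^n$, $m\ge2$, and $m\ge\max\{n,k\}+j$.*

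*Let $\theta:P\to\Theta_L$ and $H:P\times[0,1]\to\mathcal F$ be continuous, with $H_{\omega,0}=F_{\theta_\omega}$. For every $\varepsilon>0$ there are $q$ and a continuous $\vartheta:P\times[0,1]\to\Theta_{qL}$ such that*
$$\vartheta_{\omega,0}=\theta_\omega^{[q]},\qquad \|F_{\vartheta_{\omega,t}}-H_{\omega,t}\|_{\mathcal F}<\varepsilon\quad\text{for all }\omega,t.$$

*Proof of sufficiency in Theorem 1.* The set $\mathcal U=\{\mathcal L<c\}$ is open and convex. For valleys, take $j=0$ and let $H$ be the segment from $F_\theta$ to a function of loss below $\min\{c,c'\}$. This segment is a compact subset of $\mathcal U$, so a sufficiently accurate lift is the required path.

For connectivity, take $j=i'+1$ and regard $\gamma$ as a map on $\partial P$. By coning, extend $\gamma$ to $\theta:P\to\Theta_L$, and extend $F_\gamma$ to $f:P\to\mathcal U$. The homotopy $H_{\omega,t}=(1-t)F_{\theta_\omega}+tf_\omega$ maps the disc $(\partial P\times[0,1])\cup(P\times\{1\})$ into $\mathcal U$. A sufficiently accurate lift maps this disc into $S_{qL}(c)$ and equals $\gamma^{[q]}$ on its boundary. □

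Sections 4–6 prove Theorem 2, and Section 7 proves necessity. On finite data, the refinement can be bounded independently of the networks and the loss (Appendix B).

**Proposition 3 (Finite samples).** *If $X$ has $N$ points and $m\ge k+1$, then $q=64m^2N$ suffices in the definitions of no spurious valleys and of $0$-connected sublevel sets.*

## 4 GRAPH UPDATES CAN BE MADE IN FAMILIES

This section develops the updates used in the proof of Theorem 2. We assume $m\ge2$.

### 4.1 Reduction to the hidden layers

**Lemma 4 (General position).** *Let $Z$ be a semialgebraic set, $\mathcal E$ a finite-dimensional real vector space, and $\Phi:Z\times\mathcal E\to\mathbb R^h$ a semialgebraic map such that each $\Phi(z,\cdot)$ is affine and onto. For all $w$ outside a nowhere dense set, $\{z:\Phi(z,w)=0\}$ is empty if $\dim Z<h$ and finite if $\dim Z=h$.*

*Proof.* We use the formula for the dimension of fibers, which follows from Hardt's triviality theorem (Bochnak et al., 1998, Section 9.3). Projection to $Z$ gives $\dim\Phi^{-1}(0)=\dim Z+\dim\mathcal E-h$. Projection to $\mathcal E$ then gives the claim. □

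In particular, if $m\ge r+j$, every family of $m\times r$ matrices $W_\omega$ can be approximated by a family of rank $r$. To see this, make $W_\omega$ polynomial in $\omega$, and take $Z=P\times\mathbb S^{r-1}$ and $\Phi(\omega,u,\Delta)=(W_\omega+\Delta)u$.

Since $H$ is uniformly continuous, any preliminary deformation that keeps the function near $H_{\omega,0}$ can be carried out in a short initial time interval. We use this freely. For example, we may replace $\theta$ by a nearby family $\theta'$, and $H$ by $H+F_{\theta'}-F_\theta$. As $m\ge k+j$, we may thus assume that the linear part $V_\omega$ of the output map is onto. It then has the continuous right inverse $V_\omega^+=V_\omega^\top(V_\omega V_\omega^\top)^{-1}$. The output map will not be changed again.

It is convenient to let the ReLU thresholds vary. A *layer* $(A,\kappa)$, with $A$ affine and $\kappa\in[-\infty,\infty)^m$, computes $z\mapsto\max(Az,\kappa)$. Ordinary layers have $\kappa=0$, and we call $(\mathrm{id},-\infty)$ *trivial*. A *block* is a finite sequence of layers.

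A *gate* is a block $(C,\kappa),(C^{-1},-\infty)$ with $C$ invertible, and it is *off* if $\kappa=-\infty$. Exchanging two coordinates of both $C$ and $\kappa$ does not change the map computed, so we always take $C$ to preserve orientation. A block made of trivial layers and gates that are off is *idle*. It computes the identity.

A *deformation* of a family of blocks $T_\omega$ is a family of blocks $G_{\omega,t}$ such that $G_{\omega,0}$ is $T_\omega$ with idle blocks inserted at fixed positions. Deformations can be concatenated, since layers needed later can be present, and idle, from the start.

**Lemma 5 (Return to ordinary networks).** *Let $G$ be a deformation of the hidden layers of $\theta_\omega$, with nothing inserted before the first layer. For some $q$, there is a family in $\Theta_{qL}$ that starts at $\theta_\omega^{[q]}$ and, after an initial phase with constant function on $X$, computes $A_{L+1}\circ G_{\omega,t}$ on $X$.*

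*Proof.* The cube $P$ is contractible, and the orientation-preserving affine group is path connected. We may therefore prepend a phase that moves the maps $C$ of the idle gates from the identity to their initial values. All inserted layers now start out trivial. Add trivial layers so that each original layer is followed by exactly $q-1$ inserted ones.

By compactness, all preactivations on $X$ exceed some $-R<0$. Replacing each $\kappa$ by $\max(\kappa,-R)$ changes nothing on $X$. Prepend a further phase that lowers the inserted thresholds from $0$ to $-R$. During it, the inserted layers have nonnegative inputs and act as the identity. Finally, write $\max(Az,\kappa)=\rho(Az-\kappa)+\kappa$ and absorb the last term into the next affine map. □

Let $e_\omega$ be a family of continuous maps from $X$ to the input space of $T_\omega$, and let $E_{\omega,t}\in C(X,\mathbb R^m)$ be a homotopy with $E_{\omega,0}=T_\omega\circ e_\omega$. We say that *$T$ follows $E$ on input $e$* if, for every $\varepsilon>0$, some deformation $G$ of $T$ satisfies $\|G_{\omega,t}\circ e_\omega-E_{\omega,t}\|<\varepsilon$ for all $\omega,t$. The block $T$ may be empty.

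**Lemma 6 (Composition).** *Suppose that $T$ follows $E$ on input $e$, and that $T'$ follows $E'$ on input $E_{\cdot,1}$. Then $T'\circ T$ follows the concatenation of $T'\circ E$ and $E'$ on input $e$.*

*Proof.* Choose a deformation $G'$ of $T'$ with error $\varepsilon/2$. The map $(\omega,t,z)\mapsto G'_{\omega,t}(z)$ is uniformly continuous on compact sets. Choose a deformation $G$ of $T$ so accurate that its error changes the output of $G'$ by less than $\varepsilon/2$. Run $G$ with $G'$ held at time $0$, and then run $G'$. □

### 4.2 Strings of cuts

Fix affine coordinates $(y,s)\in\mathbb R^{m-1}\times\mathbb R$. A *cut* keeps $y$ and replaces $s$ by
$$\max(s,\ell(y)-\tau)\qquad\text{or}\qquad\min(s,\ell(y)+\tau),$$
where $\ell$ is affine and $\tau\in[0,\infty]$. A cut is a gate, and it is off when $\tau=\infty$. A *string* is a composition of cuts, written $(y,s)\mapsto(y,g(y,s))$.

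The next lemma extends the graph update of Anonymous (2026, Lemma 6) by allowing one exceptional line. As in Hanin & Sellke (2017), the approximation grows outward from a center. We place the center on that line.

**Lemma 7 (Graph update with an exceptional line).** *Let $X$ be compact, and let $y:X\to\mathbb R^{m-1}$ and $u,f:X\to\mathbb R$ be continuous. Suppose that, for some $y_*$, we have $u=f$ on the possibly empty set $y^{-1}(y_*)$, and $y$ is injective on its complement. For every $\varepsilon>0$, some string satisfies $|g(y,u)-f|<\varepsilon$ on $X$. If $X$ has $N$ points, $2N$ cuts suffice.*

*Proof.* Assume $y_*=0$, and fix $0<\eta<\varepsilon$. By compactness, there is $r>0$ with $|u-f|\le\eta$ wherever $|y|\le2r$. On $Y=\{w\in y(X):|w|\ge r\}$ there is a continuous $\phi$ with $f(x)=\phi(y(x))$ whenever $y(x)\in Y$. By uniform continuity, we can choose $M>0$ such that
$$|\phi(w)-\phi(w')|\le\eta+M|w-w'|^2\ \text{ on }Y,\qquad Mr^2\ge\|u\|+\|f\|.\tag{1}$$
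For $w\in Y'=\{w\in Y:|w|\ge2r\}$, define the affine function
$$\lambda_w(y)=2M\langle w,w-y\rangle=M\big(|w-y|^2+|w|^2-|y|^2\big)$$
and the pair of cuts
$$T_w:\ s\mapsto\max\big(\phi(w)-\lambda_w(y),\ \min(\phi(w)+\lambda_w(y),\,s)\big).$$
If $|w|\ge|y|$, then $T_w$ projects $s$ onto the interval with center $\phi(w)$ and radius $\lambda_w(y)\ge M|w-y|^2$.

Cover $Y'$ by finitely many compact subsets of small diameter, and select a point of largest norm in each. If the diameters are small enough, every $y\in Y'$ has a selected $w$ with
$$|w|\ge|y|,\qquad|\phi(w)-\phi(y)|+\lambda_w(y)\le\eta.\tag{2}$$
Let $g$ apply the $T_w$ of the selected points in order of nondecreasing $|w|$. For finite $X$, there are at most $N$ selected points.

Fix $x$, and put $y=y(x)$ and $I=[f(x)-\eta,f(x)+\eta]$. If $|y|<r$, all radii are at least $Mr^2$, so every $T_w$ fixes $u(x)\in I$. Suppose $|y|\ge r$. By (1), each $T_w$ with $|w|\ge|y|$ projects onto an interval that meets $I$, and hence maps $I$ into itself. If $|y|<2r$, this applies to every $T_w$, and $u(x)\in I$. If $|y|\ge2r$, the $T_w$ given by (2) maps all of $\mathbb R$ into $I$, and the later ones preserve $I$. □

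Strings chosen separately for each parameter can be assembled into one continuous family.

**Lemma 8 (Gluing).** *Let $y_\xi,u_\xi,f_\xi$ be families of continuous maps from $X$ to $\mathbb R^{m-1},\mathbb R,\mathbb R$, indexed by $\xi=(\omega,t)$, with $u_\xi=f_\xi$ when $t=0$. Suppose that for each $\xi$ some string satisfies $|g(y_\xi,u_\xi)-f_\xi|<\varepsilon$ on $X$. Then there is a family of strings $g_\xi$ with this property whose cuts are all off at $t=0$.*

*Proof.* Call the nearest-point projection of $\mathbb R$ onto a nonempty closed interval a *clamp*. A composition of clamps is a clamp, so every $g(y,\cdot)$ is one.

Given a string $g$, define a path of strings $g^\lambda$, $0\le\lambda\le1$, as follows. Start with all cuts off, and lower their offsets $\tau$ to the values in $g$, one cut at a time, *beginning with the last cut*. The range of $g^\lambda(y,\cdot)$ then contains that of $g(y,\cdot)$. Since $g^\lambda(y,\cdot)$ is a clamp,
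$$g^\lambda(y,s)\ \text{ lies between }s\text{ and }g(y,s).\tag{3}$$

A string that works at $\xi$ also works near $\xi$, and the empty string works on an open neighborhood $U$ of $P\times\{0\}$. By compactness, there are finitely many strings $g_\alpha$ and continuous functions $\lambda_\alpha:P\times[0,1]\to[0,1]$ such that:

- $\lambda_\alpha=0$ at $t=0$;
- $g_\alpha$ works wherever $\lambda_\alpha>0$;
- at each point outside $U$, some $\lambda_\alpha$ equals $1$.

Let $g_\xi$ be the composition of the strings $g_\alpha^{\lambda_\alpha(\xi)}$ in a fixed order.

Fix $\xi$ and $x$, and abbreviate the values by $y,u,f$. Let $I=(f-\varepsilon,f+\varepsilon)$, and let $I'$ be the convex hull of $I\cup\{u\}$. If $\lambda_\alpha(\xi)>0$, the clamp $g_\alpha(y,\cdot)$ sends $u$ into $I$. Its range therefore meets $I$, so it maps $I$ into $I$, and by monotonicity it maps $I'$ into $I$. By (3), every factor of $g_\xi$ preserves both $I'$ and $I$. Either $\xi\in U$ and $u\in I$, or some factor is fully on and maps $I'$ into $I$. In both cases $g_\xi(y,u)\in I$. □

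## 5 LIFTING ON $d$-DIMENSIONAL DATA

This section proves the first case of Theorem 2. We assume throughout that
$$m\ge2d+2\qquad\text{and}\qquad m\ge2d+1+j.\tag{4}$$

### 5.1 Generic states have at most one overlap

Fix a triangulation of $X$, and let $\mathcal V$ be the finite-dimensional space of real functions on $X$ that are affine on each simplex. We call elements of $\mathcal V^r$ *states*. A family of states is *regular* if it is polynomial in $\omega$ and each member is injective. A vector $v\neq0$ is a *good direction* for a state $e\in\mathcal V^m$ if $\pi_v\circ e$ is injective, where $\pi_v:\mathbb R^m\to\mathbb R^{m-1}$ is linear with kernel $\mathbb Rv$.

**Lemma 9 (Generic states).**

1. *Injective states form an open set. The good directions for an injective state in $\mathcal V^m$ are dense.*
2. *Let $e_\omega\in\mathcal V^r$ be regular. Every family of affine maps $\mathbb R^r\to\mathbb R^m$ can be approximated by a family $A_\omega$ for which $A_\omega\circ e_\omega$ is regular.*
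3. *Let $y_\omega\in\mathcal V^{m-1}$ be polynomial in $\omega$. There are arbitrarily small $w\in\mathcal V^{m-1}$ such that $y_\omega+w$ is injective for all but finitely many $\omega$, and identifies exactly one pair of points for each remaining $\omega$.*

*Proof.* Let $\beta(x)$ be the vector of barycentric coordinates of $x$, so that states are the linear functions of $\beta(x)$. Let $\Sigma$ be the set of pairs $(a,a')$ lying in disjoint closed simplices. It is compact, of dimension at most $2d$. For $x\ne x'$, normalizing the positive and negative parts of $\beta(x)-\beta(x')$ gives
$$\beta(x)-\beta(x')=c\,\big(\beta(a)-\beta(a')\big),\qquad c>0,\quad(a,a')\in\Sigma,\tag{5}$$
where $a$ and $a'$ lie in the smallest simplices containing $x$ and $x'$. Hence a state is injective exactly when it separates all pairs in $\Sigma$.

(1) This condition is open, since $\Sigma$ is compact. The bad directions are the multiples of $e(a)-e(a')$ with $(a,a')\in\Sigma$, and they form a semialgebraic set of dimension at most $2d+1<m$. This is the count of Anonymous (2026, Lemma 7).

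(2) Make the affine maps polynomial in $\omega$, with linear parts $W_\omega$. Apply Lemma 4 to $(W_\omega+\Delta)(e_\omega(a)-e_\omega(a'))$ on $P\times\Sigma$, whose dimension is at most $j+2d<m$.

(3) Apply Lemma 4 to $(y_\omega+w)(a)-(y_\omega+w)(a')$. Since $j+2d\le m-1$, this has finitely many zeros in $P\times\Sigma$ for generic $w$. Pairs in which $a$ or $a'$ is not interior to a $d$-simplex form a set of dimension less than $2d$, so generically they give no zeros.

Two pairs in $\Sigma$ that differ as unordered pairs have linearly independent vectors $\beta(a)-\beta(a')$. Lemma 4 thus also applies to two such pairs at the same $\omega$, with $h=2(m-1)$. By (4), $h>j+4d$, so generically two pairs are never identified at the same $\omega$.

Finally, suppose that $y_\omega+w$ identifies $x\ne x'$. It then identifies the pair $(a,a')$ in (5), so $a$ and $a'$ are interior to disjoint $d$-simplices. These must be the smallest simplices containing $x$ and $x'$. Thus $(x,x')\in\Sigma$, and this pair is unique up to order. □

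### 5.2 Moving the state

Small motions can be made along good directions chosen locally in $\omega$.

**Lemma 10 (Small moves).** *Let $e_\omega\in\mathcal V^m$ be a family of injective states, and let $\delta>0$. For every family of states $e'$ sufficiently close to $e$, the empty block follows, on input $e$, a homotopy from $e$ to $e'$ that stays within $\delta$ of $e$.*

*Proof.* Use Lemma 9(1) and compactness, and decrease $\delta$ if necessary. We obtain a finite open cover $(U_\alpha)$ of $P$ and bases $v_{\alpha1},\dots,v_{\alpha m}$ of $\mathbb R^m$ whose vectors are good for every state within $\delta$ of some $e_\omega$ with $\omega\in U_\alpha$. With a subordinate partition of unity $\chi_\alpha$, write
$$e'_\omega-e_\omega=\sum_{\alpha,l}\chi_\alpha(\omega)\,c_{\alpha l}(\omega)\,v_{\alpha l},$$
where $c_{\alpha l}(\omega)\in\mathcal V$ are the coordinates of $e'_\omega-e_\omega$ in basis $\alpha$. Add the terms one at a time, each linearly in time. If $e'$ is close enough to $e$, all intermediate states are within $\delta$ of $e$.

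Consider the motion given by one term, in coordinates $(y,s)$ with $y=\pi_{v_{\alpha l}}$. Let $u$ be the $s$-coordinate of the state at the start of this motion, and $f$ its value at time $t$. For $\omega\in U_\alpha$, the $y$-coordinate is injective and Lemma 7 applies. For other $\omega$, we have $u=f$. By Lemma 8, the empty block follows this motion, and Lemma 6 combines the terms. □

The next lemma is the key step. It makes large motions, and it also repairs a ReLU that has merged data points. Let $\rho_l$ be the layer that applies $\rho$ to coordinate $l$ and leaves the others unchanged.

**Lemma 11 (Replacing one coordinate).** *Let $e_\omega=(y_\omega,s_\omega)\in\mathcal V^m$ be regular, where $s_\omega$ is coordinate $l$. Let $T$ be the empty block or $\rho_l$, let $f_\omega\in\mathcal V$ be a family, and let $\delta>0$. Then $T$ follows, on input $e$, a homotopy that stays within $\delta$ of the segment from $T\circ e_\omega$ to $(y_\omega,f_\omega)$ and ends at a regular family within $\delta$ of $(y_\omega,f_\omega)$.*

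*Proof.* Take a small $w$ as in Lemma 9(3). Using Lemma 10 in front of $T$, move the input to $(y_\omega+w,s_\omega)$, which is still regular. Since $T$ is $1$-Lipschitz, its output changes arbitrarily little. By Lemma 6, we may thus assume that $y_\omega$ is injective except at finitely many parameters $\omega_\nu$, where it identifies exactly one pair $x_\nu,x'_\nu$.

The function $s_{\omega_\nu}$ separates this pair, because $e_{\omega_\nu}$ is injective. After a small perturbation, $f_\omega$ is polynomial in $\omega$ and each $f_{\omega_\nu}$ also separates its pair. Then $(y_\omega,f_\omega)$ is regular.

Let $\psi=\mathrm{id}$ if $T$ is empty and $\psi=\rho$ otherwise. Our target is
$$f_{\omega,t}=(1-t)\,\psi\circ s_\omega+t f_\omega .$$
We first deform a single layer so that it produces this target exactly on the exceptional pairs. Let $a_{\nu,t}:\mathbb R\to\mathbb R$ be the unique affine map with
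$$a_{\nu,t}(s_{\omega_\nu}(x))=f_{\omega_\nu,t}(x)\qquad\text{for }x\in\{x_\nu,x_\nu'\}.$$
Choose continuous functions $\chi_\nu$ on $P$ that equal $1$ at $\omega_\nu$ and $0$ at the other exceptional parameters. Put
$$a_{\omega,t}=\mathrm{id}+\sum_\nu\chi_\nu(\omega)(a_{\nu,t}-\mathrm{id}),$$
and use the layer $(y,s)\mapsto(y,a_{\omega,t}(s))$. Its slope in $s$ is allowed to pass through zero.

If $\psi=\mathrm{id}$, this layer is trivial at $t=0$. If $\psi=\rho$, we reach it from $\rho_l$ by two preliminary phases, during which the target is held at $\rho\circ s_\omega$:
$$s\mapsto\max\big((1-\tau)s+\tau a_{\omega,0}(s),\,0\big),\quad\tau\text{ from }0\text{ to }1;$$
$$s\mapsto\max\big(a_{\omega,0}(s),\,\kappa\big),\quad\kappa\text{ from }0\text{ to }-\infty.$$
On an exceptional pair we have $a_{\omega_\nu,0}(s)=\rho(s)$, so both expressions equal $\rho(s)$ throughout.

Let $u$ be the $s$-coordinate of the output of this layer. It agrees with the target everywhere at the initial time, and on the exceptional pairs at all times. Lemma 7 therefore applies at every parameter and time, with $y_*=y_{\omega_\nu}(x_\nu)$ when $\omega=\omega_\nu$. For any prescribed accuracy, Lemma 8 gives a family of strings, initially off, that we place after the layer to approximate the target everywhere. □

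### 5.3 From one coordinate to all homotopies

**Proposition 12 (Hidden layers follow every homotopy).** *Assume (4). Let $e$ be a regular family, and let $T_\omega$ be a family of nonempty blocks of ordinary layers. Then $T$ follows, on input $e$, every homotopy $E_{\omega,t}\in C(X,\mathbb R^m)$ with $E_{\omega,0}=T_\omega\circ e_\omega$. Nothing needs to be inserted before the first layer.*

*Proof. Step 1: split the layers.* Insert $m$ trivial layers after each layer $(A,0)$. Raise threshold $l$ of the $l$-th inserted layer to $0$, and then lower the thresholds of the original layer to $-\infty$. The function does not change. The block is now $T^J\circ\dots\circ T^1$, where each $T^a$ is affine or is some $\rho_l$, and $T^1$ is affine. Put $h^0=e$ and $h^a=T^a\circ h^{a-1}$, and let $\Lambda\ge1$ be a common Lipschitz constant of all $T_\omega^a$.

Fix $\delta>0$. Subdivide the triangulation so finely that all $h_\omega^a$ and $E_{\omega,t}$ are within $\delta$ of their piecewise affine interpolants, denoted $\mathcal Ih^a_\omega$ and $\mathcal IE_{\omega,t}$. This is possible because these families are compact, and $e$ remains regular.

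*Step 2: make the states injective.* Put $e^0=e$, $K_0=0$, and $K_a=\Lambda K_{a-1}+2$. We claim inductively that $T^a$ follows, on input $e^{a-1}$, a homotopy that stays within $K_a\delta$ of $h^a$ and ends at a regular family $e^a$.

If $T^a$ is affine, move it linearly to a sufficiently close family given by Lemma 9(2). If $T^a=\rho_l$, apply Lemma 11 with $f$ equal to coordinate $l$ of $\mathcal Ih^a$. Both ends of the segment in that lemma are within $\max\{K_{a-1},1\}\delta$ of $h^a$, which gives the claim.

By Lemma 6, the whole block follows a homotopy that ends at $e^J$ and stays within $K\delta$ of $h^J=E_{\cdot,0}$. Here $K=\Lambda^JK_J$ does not depend on $\delta$.

*Step 3: follow $E$.* Choose $0=t_0<\dots<t_B=1$ so that $E$ varies by at most $\delta$ on each interval, uniformly in $\omega$. In round $b=1,\dots,B$, apply Lemma 11 to the coordinates $l=1,\dots,m$ in turn. Use the empty block, the tolerance $\delta/(mB)$, and coordinate $l$ of $\mathcal IE_{\omega,t_b}$ as the target.

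The tolerances add up to $\delta$. Up to this error, each coordinate during round $b$ is a convex combination of the corresponding coordinates of $\mathcal IE_{\omega,t_b}$ and $\mathcal IE_{\omega,t_{b-1}}$, with $e^J_\omega$ in place of the latter when $b=1$. The state is therefore within $(K+3)\delta$ of $E_{\omega,t}$ for every $t\in[t_{b-1},t_b]$.

Run round $b$ during $[t_{b-1},t_b]$, and include Steps 1 and 2 in the first interval. Lemma 6 combines all the motions. Since $\delta$ is arbitrary, $T$ follows $E$. □

*Proof of Theorem 2 on $d$-dimensional data.* Let $T_\omega$ be the hidden block of $\theta_\omega$, let $e$ be the inclusion $X\subset\mathbb R^n$, and put
$$E_{\omega,t}=T_\omega|_X+V_\omega^+(H_{\omega,t}-H_{\omega,0}).$$
The output map sends $E_{\omega,t}$ to $H_{\omega,t}$. Apply Proposition 12 and Lemma 5. □

## 6 LIFTING FOR POPULATION RISKS

This section proves the second case of Theorem 2. The data may now fill an open subset of $\mathbb R^m$. There they have no good direction, and width-$m$ networks are rigid in the uniform norm (Anonymous, 2026, Theorem 3). We get around this by giving up a set of small measure and deforming the rest of the data to a finite set.

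**Lemma 13 (Quantization along a path).** *Let $m\ge2$, let $\nu$ be a probability measure on $\mathbb R^m$ with compact support $K_0$, and let $0<\delta\le1$. There are a compact $D\subset K_0$ with $\nu(D)>1-\delta$ and a path $G_t$ of sequences of gates, all off at $t=0$, such that $G_1(D)$ is finite and $|G_t(z)-z|\le4\delta$ for all $z\in D$ and all $t$.*

The proof is in Appendix A.

*Proof of Theorem 2 for population problems.* Let $\iota(x)=(x,0)\in\mathbb R^m$. Since $m\ge n+j$, Section 4.1 lets us assume that the first affine map is injective for every $\omega$. Vector bundles over $P$ are trivial, so this map equals $C_\omega\circ\iota$ for a family of invertible affine maps $C_\omega$. After a further small perturbation, $C_\omega$ is polynomial in $\omega$.

As in Step 1 above, split the first layer into $(C_\omega\circ\iota,-\infty)$ and $(\mathrm{id},0)$. The hidden block becomes $T_\omega\circ C_\omega\circ\iota$, where $T_\omega$ consists of ordinary layers.

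By density of continuous functions in $L^p$ and a partition of unity in $(\omega,t)$, there is a jointly continuous $\Psi_{\omega,t}:\mathbb R^n\to\mathbb R^k$ with $\Psi_{\omega,0}=0$ that is within $\varepsilon/2$ of $H_{\omega,t}-H_{\omega,0}$ in $L^p$. For $z\in\mathbb R^m$, put
$$E_{\omega,t}(z)=T_\omega(C_\omega z)+V_\omega^+\Psi_{\omega,t}(z_1,\dots,z_n).$$
The output map sends $E_{\omega,t}\circ\iota$ to $H_{\omega,0}+\Psi_{\omega,t}$. It therefore suffices to make the hidden block approximate $E_{\omega,t}\circ\iota$ in $L^p$. On the closed unit neighborhood of $\iota(X)$, let $R-1$ bound all $\|E_{\omega,t}\|$, and let $\varpi$ be a common modulus of continuity. Fix $\delta<1/4$ and proceed in three phases.

1. Switch on $2m$ cuts that clamp each coordinate to $[-R,R]$. They stay at the very end of the hidden block, and switching them on changes nothing on $X$.
2. Apply Lemma 13 to $\nu=\iota_*\mu$, and run $C_\omega\circ G_t\circ C_\omega^{-1}$ just before $T_\omega$. Conjugates of gates are gates, so this is a deformation. For $z=\iota(x)\in D$, the hidden output during this phase is $E_{\omega,0}(G_t(z))$.
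3. Apply Proposition 12, with $d=0$, to the finite set $Z=G_1(D)$, the input $C_\omega|_Z$, and the homotopy $E|_Z$. Use accuracy $\delta$.

The first two phases are preliminary, with $E$ held at time $0$. For $\iota(x)\in D$, the final clamps are inactive and the error is at most $\delta+\varpi(4\delta)$ throughout. For the other $x\in X$, it is at most $2R$. The $L^p$ error is therefore at most
$$\delta+\varpi(4\delta)+2R\delta^{1/p}.$$
This tends to zero with $\delta$, and Lemma 5 completes the proof. □

## 7 NARROWER NETWORKS HAVE BARRIERS

This section proves necessity in Theorem 1. We use translates of the patches of Anonymous (2026, Proposition 11), placed so that a simple network tells them apart.

Let $1\le r\le2d+1$. For each $l\le r$, split the other $r-1$ indices into sets $I_l,I_l'$ of size at most $d$. For $a=\pm2$, define boxes in $\mathbb R^r$ of dimension at most $d$ by
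$$\mathcal A_l^a=\{x:\ x_l=a,\ \ x_h\in[-7,-3]\ (h\in I_l),\ \ x_h=-5\ (h\in I_l')\},$$
$$\mathcal B_l=\{x:\ x_l=0,\ \ x_h=-5\ (h\in I_l),\ \ x_h\in[-7,-3]\ (h\in I_l')\}.$$
Let $\mathcal A$ and $\mathcal B$ be their respective unions. The difference sets $\mathcal A_l^a-\mathcal B_l$ are the facets of $[-2,2]^r$. Hence
$$\mathcal A-\mathcal B\supset\partial[-2,2]^r,\qquad|\max_h x_h|=2\ \text{ on }\mathcal A,\qquad\max_hx_h=0\ \text{ on }\mathcal B.\tag{6}$$
The map $x\mapsto\max_hx_h$ is computed by $r-1$ cuts, and so, on compact sets, by a network of width $r$. Below, $F_l$ denotes output coordinate $l$.

### 7.1 A spurious valley for a linear target

**Proposition 14 (A valley at every refinement).** *Let $2\le m\le2d+1$ and $M>3$. There are $d$-dimensional data $X\subset\mathbb R^{m+1}$ such that the loss $\mathcal L(F)=\|F_1-x_{m+1}\|_{C(X)}$ has the following properties.*

1. *Loss zero is attained at width $m$ and every depth.*
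2. *There is a network $\theta$ of loss at most $3$ such that, for every $q$, every network joined to $\theta^{[q]}$ by a path of loss below $M$ has loss at least $1/2$.*

*Proof.* Write $m-1=a+b$ with $0\le a,b\le d$. In $\mathbb R^a\times\mathbb R\times\mathbb R^b$, take the polyhedral spheres
$$\Gamma_1=\tfrac1M\,\partial\big([-3,3]^a\times[-3,1]\big)\times\{0\},\qquad\Gamma_0=\{0\}\times\tfrac1M\,\partial\big([-1,3]\times[-3,3]^b\big).$$
Their distance in the maximum norm is $2/M$. Their linking number modulo two is the mod-two degree of the map $(x,x')\mapsto(x-x')/|x-x'|$ on $\Gamma_1\times\Gamma_0$. It equals one: the positive direction of the middle axis has a single preimage, near which the map is a local homeomorphism.

With $r=m$ in (6), put
$$X=(\mathcal A\times\{2M\})\cup(\mathcal B\times\{0\})\cup(\Gamma_1\times\{1\})\cup(\Gamma_0\times\{0\}).$$
On $X$ we have $x_{m+1}=\rho(x_{m+1})$, which proves (1). Let $\theta$ ignore $x_{m+1}$ in its first layer and compute $F_1=M|\max_{h\le m}x_h|$ on $X$. This is possible at width $m\ge2$. It is exact on the patches and has error at most $3$ on the spheres.

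*The kernel of the first layer is trapped.* Consider a network of any depth with loss below $M$, and let $W$ be its first weight matrix. The network separates $\mathcal A\times\{2M\}$ from $\mathcal B\times\{0\}$. By (6), the affine subspace
$$\mathcal K=\{u\in\mathbb R^m:W(u,2M)=0\}$$
misses $\partial[-2,2]^m$. If $\mathcal K$ meets the cube, it is therefore a single interior point, and the first $m$ columns of $W$ are independent. Consequently, the condition that $\mathcal K$ meets the cube is both open and closed in the sublevel set. It holds for $\theta^{[q]}$, with $u=0$, and hence on the whole path component of $\theta^{[q]}$.

*A trapped network cannot fit the spheres.* Take a network in this component, with $u\in\mathcal K$ and $\|u\|<2$. Put $N(x)=F_1(x,0)$, so that $F_1(x,h)=N(x-hu/2M)$. Suppose that its loss is below $1/2$. Then $N>1/2$ on $\Gamma_1-u/2M$ and $N<1/2$ on $\Gamma_0$. The translation has norm less than $1/M$, so these two spheres are still linked.

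We now argue as Ren & Lim (2026) do. The strict inequalities persist if we perturb the hidden matrices of $N$ to be invertible and give ReLU a small positive slope on the negative axis. Invertible affine maps preserve the linking number modulo two. So does the modified activation, which is isotopic to the identity. But the images of the two spheres in the last hidden layer are separated by a hyperplane, so their linking number is zero. This is a contradiction. □

### 7.2 Spheres of minimizers that cannot be contracted

Let $\mathcal M_{m,r}$ be the space of $m\times r$ matrices of rank $r$, where $1\le r\le m$. It is homotopy equivalent to a Stiefel manifold, so there is a map $W:\mathbb S^{m-r}\to\mathcal M_{m,r}$ that is not null-homotopic (Steenrod, 1951, Section 25). For $r=m$, this is detected by the sign of the determinant, which Nguyen (2021) uses for shallow networks.

**Proposition 15 (Essential spheres).** *In each of the following cases, there are a problem, a level $c$, and a map from $\mathbb S^{m-r}$ to the global minimizers in some $S_L(c)$ that is not null-homotopic in $S_{qL}(c)$ after any refinement:*

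1. *$d$-dimensional data, with $r=\min\{m,2d+1\}$;*
2. *population problems on $\mathbb R^n$, with $r=\min\{m,n\}$;*
3. *either class, with $r=\min\{m,k\}$.*

*Proof.* In cases 1 and 2, let $f(x)=\max_{h\le r}x_h$, and let the loss be the norm of $F_1-f$. We show that, for small $c>0$, loss below $c$ forces the first $r$ columns of the first weight matrix to be independent.

In case 1, take $X=\mathcal A\cup\mathcal B\subset\mathbb R^r$ and $c=1$. By (6), every direction is parallel to the difference of two data points whose targets differ by $2$. The first layer cannot identify such points.

In case 2, let $\mu$ be Lebesgue measure on $[0,1]^n$. For $v\in\mathbb R^r\times\{0\}$ with $\|v\|=1/8$, put
$$\Delta(v)=\|f(\cdot+v)-f\|_{L^p([1/4,3/4]^n)}.$$
If $v_l\ne0$, the difference equals $v_l$ near the point with $x_l=3/4$ and all other coordinates $1/4$. Thus $\Delta$ is positive, and it is continuous. If the first weight matrix annihilates $v$, then $\Delta(v)\le2\|F_1-f\|_{L^p}$. So $c=\frac12\min\Delta$ works.

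In both cases, these columns define a continuous map $S_L(c)\to\mathcal M_{m,r}$ that is unchanged by refinement. It remains to lift $W$ to networks of loss zero. Use the first affine map $x\mapsto W(x_1,\dots,x_r)+R\mathbf 1$, with $R$ so large that all preactivations are positive on $X$. The next affine map recovers $(x_1,\dots,x_r)$ by the left inverse $(W^\top W)^{-1}W^\top$ and feeds it to a fixed network computing $f$.

In case 3, put $f_l(x)=\rho(x_1-(l-1)/r)$ for $l\le r$, and let the loss be the largest of the norms of $F_l-f_l$. Take $X=\{0,1/r,\dots,1\}$, or Lebesgue measure on $[0,1]^n$. The functions $1,f_1,\dots,f_r$ are linearly independent, so the same holds for $1,F_1,\dots,F_r$ when the loss is small. The first $r$ rows of the output matrix are then independent. Their transpose again defines a map $S_L(c)\to\mathcal M_{m,r}$ that is unchanged by refinement.

To lift $W$, compute $f=(f_1,\dots,f_r)$ in the first hidden layer and the positive vector $z=W(W^\top W)^{-1}f+R\mathbf 1$ in the second. Let the first $r$ outputs be $W^\top(z-R\mathbf 1)$, and the others zero. □

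*Proof of necessity in Theorem 1.* If $m$ is below the stated width for $i$-connectedness, one case of Proposition 15 has $m-r\le i$.

For valleys, Proposition 14 covers $2\le m\le2d+1$ on $d$-dimensional data. In all remaining cases, networks do not even approach the infimum of the loss. If $m<k$, the $k$ rows of the output matrix are dependent, so the loss of case 3, formed with $r=k$, is bounded away from zero. For population problems with $m<n$, the same holds for the loss of case 2, formed with $r=n$. Finally, a width-one network on the line has monotone outputs. It cannot approximate $|x-1/2|$, either on $\{0,1/2,1\}$ or in $L^p([0,1])$. □

Case 3 of Proposition 15 also applies with $X=[0,1]^d$, $d\ge1$. Thus, in the range $k\ge2d+2$ of Anonymous (2026), the minimum width $k$ for universality on the cube already excludes spurious valleys, and connected sublevel sets require exactly one more neuron.

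## 8 LIMITATIONS AND CONCLUSION

Our theorems allow identity layers to be inserted, and we bound their number only on finite data. They make no claim about all networks of one fixed depth. They concern strict sublevel sets, so barriers are arbitrarily small but the paths need not be monotone. The weights along the paths can be large, and we do not show that gradient descent finds these paths. The widths are exact for each class of problems as a whole, and particular data may need less. For the cube itself in the uniform norm, our bounds determine the width for connectivity when $k\ge2d+1$ and leave it open for smaller $k$.

Within this setting, the widths are determined in all dimensions and all homotopy degrees. When depth is free, a width that suffices to approximate every target on all $d$-dimensional data, or in every $L^p(\mu)$ on $\mathbb R^n$, also suffices to reach that approximation from any initial network. At most one further neuron connects the sublevel sets, and each neuron after that gives exactly one more degree of connectivity.

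## AI USE STATEMENT

The results and the text were produced by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

All proofs appear in Sections 3–7 and Appendices A and B. Beyond elementary analysis and topology, they use the dimension theory of semialgebraic sets, the mod-two degree, and the first nonzero homotopy group of a Stiefel manifold.

## REFERENCES

Anonymous. On the exact minimum width for universal approximation with deep ReLU networks. Submitted to ICLR 2027, 2026.

Zhiwei Bai, Tao Luo, Zhi-Qin John Xu, and Yaoyu Zhang. Embedding principle in depth for the loss landscape analysis of deep neural networks. arXiv:2205.13283, 2022.

Saveliy Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.

Jacek Bochnak, Michel Coste, and Marie-Françoise Roy. *Real Algebraic Geometry*. Springer, 1998.

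Yongqiang Cai. Achieve the minimum width of neural networks for universal approximation. In *ICLR*, 2023.

Tianqi Chen, Ian Goodfellow, and Jonathon Shlens. Net2Net: Accelerating learning via knowledge transfer. In *ICLR*, 2016.

BaoZhi Chu and Ben Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.

D. S. Coram and P. F. Duvall, Jr. Approximate fibrations. *Rocky Mountain Journal of Mathematics*, 7, 1977.

Felix Draxler, Kambis Veschgini, Manfred Salmhofer, and Fred Hamprecht. Essentially no barriers in neural network energy landscape. In *ICML*, 2018.

C. Daniel Freeman and Joan Bruna. Topology and geometry of half-rectified network optimization. In *ICLR*, 2017.

Timur Garipov, Pavel Izmailov, Dmitrii Podoprikhin, Dmitry Vetrov, and Andrew Gordon Wilson. Loss surfaces, mode connectivity, and fast ensembling of DNNs. In *NeurIPS*, 2018.

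Boris Hanin and Mark Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

Geonho Hwang. Minimum width for deep, narrow MLP: A diffeomorphism approach. In *NeurIPS*, 2025.

Namjun Kim, Chanho Min, and Sejun Park. Minimum width for universal approximation using ReLU networks on compact domain. In *ICLR*, 2024.

Rohith Kuditipudi, Xiang Wang, Holden Lee, Yi Zhang, Zhiyuan Li, Wei Hu, Sanjeev Arora, and Rong Ge. Explaining landscape connectivity of low-cost solutions for multilayer nets. In *NeurIPS*, 2019.

Yiping Lu, Chao Ma, Yulong Lu, Jianfeng Lu, and Lexing Ying. A mean-field analysis of deep ResNet and beyond: Towards provable optimization via overparameterization from depth. In *ICML*, 2020.

Quynh Nguyen. On connected sublevel sets in deep learning. In *ICML*, 2019.

Quynh Nguyen. A note on connectivity of sublevel sets in deep learning. arXiv:2101.08576, 2021.

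Quynh Nguyen, Pierre Bréchet, and Marco Mondelli. When are solutions connected in deep networks? arXiv:2102.09671, 2021.

Sejun Park, Chulhee Yun, Jaeho Lee, and Jinwoo Shin. Minimum width for universal approximation. In *ICLR*, 2021.

Junyu Ren and Lek-Heng Lim. Low-dimensional topology of deep neural networks. In *ICML*, 2026. arXiv:2606.31856.

Norman Steenrod. *The Topology of Fibre Bundles*. Princeton University Press, 1951.

Luca Venturi, Afonso S. Bandeira, and Joan Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *Journal of Machine Learning Research*, 20, 2019.

## A PROOF OF LEMMA 13: QUANTIZATION ALONG A PATH

Following Kim et al. (2024), we cut small caps off the support and collapse each to a point. Here the block must also remain close to the identity along a path. For this purpose, its first half moves each collapsed point out of the way of the later cuts, and its second half brings the point back.

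*Caps.* Translate so that $z_1\ge2$ on $K_0$. While $K_{i-1}$ is nonempty, let $w_i$ be a point of $K_{i-1}$ of largest Euclidean norm, and put
$$\mathcal H_i=\{z:\langle z,w_i\rangle\le|w_i|^2-\delta^2\},\qquad K_i=K_{i-1}\cap\mathcal H_i .$$
Each $\mathcal H_i$ contains the unit ball. Every $z\in K_{i-1}\setminus\mathcal H_i$ satisfies $|z-w_i|^2<2\delta^2$. For $i'>i$ we have $|w_{i'}-w_i|\ge\delta^2/|w_1|$, so the process ends with some $K_S=\emptyset$. The caps $K_{i-1}\setminus\mathcal H_i$ partition $K_0$. Choose compact subsets $D_i\ni w_i$ of the caps whose union $D$ has measure greater than $1-\delta$.

Put $r_i=|w_i|+\delta/i$ and $r_{S+1}=|w_S|$. These radii decrease strictly. Choose $z_i^*$ on the ray from the origin through $w_i$, with $\max\{|w_i|,r_{i+1}\}<|z_i^*|<r_i$. Finally, put
$$o_i=(-i/S,0,\dots,0),\qquad N_i=\{z:z_1\ge0,\ |z|\le r_{i+1}\}\supset K_i .$$

*Dragging a point.* Let $Q$ be compact and convex, and let $z,z'$ lie on a line that misses $Q$. Choose coordinates $(y,s)$ in which this line is $\{y=0\}$ and $y_1\ge1$ on $Q$. For $a$ between $s(z)$ and $s(z')$, consider the pair of cuts
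$$\Pi_a:\ s\mapsto\max\big(a-My_1,\ \min(a+My_1,\,s)\big).$$
For large $M$, it fixes $Q$ pointwise and sends the whole line to $(0,a)$. Switch it on at $a=s(z)$, which moves neither $Q$ nor $z$. Then vary $a$ to $s(z')$. This *drags* $z$ along the segment to $z'$.

We may also first switch on a second copy of $\Pi_{s(z)}$, placed after the first and then held fixed. The composition fixes $Q$ and $z$ at all times, while between the two copies $z$ ends at $z'$. We call this a *hidden drag*. Hidden drags can be nested.

*Induction.* After stage $i$, the block will have the form $O_i\circ I_i$, where:

- $I_i$ fixes $K_i$ and sends $D_l$ to $o_l$ for $l\le i$;
- $O_i$ fixes $N_i$ and sends $o_l$ to $z_l^*$ for $l\le i$.

Start with empty blocks. Stage $i$ consists of three operations, inserted in order between $I_{i-1}$ and $O_{i-1}$. Each fixes $K_i$ and $o_1,\dots,o_{i-1}$ at all times, so on $D$ only the outputs of $D_i$ move.

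*(a) Collapse.* Let $Q\subset\mathcal H_i$ be the convex hull of $K_i$ and the unit ball. Take orthonormal affine coordinates $(y,h)$ with $\mathcal H_i=\{h\le0\}$, in which the ray through $w_i$ lies on the axis $y=0$. Choose $a>0$ with $h\ge2a$ on $D_i$. For small $\eta>0$, the affine coordinates
$$u_m=a-h,\qquad u_l=a-h+\eta y_l\quad(l<m)$$
are all positive on $Q$ and all negative on $D_i$. Use the gate $u\mapsto\max(u,-\tau\mathbf 1)$, with $\tau$ decreasing from $\infty$ to $0$. It fixes $Q$, and at $\tau=0$ it sends $D_i$ to $(0,a)$.

On the way, a point $(y,h)\in D_i$ is sent to $(y',h')$, where $h'=\min(h,a+\tau)$ and each $y_l'$ lies between $0$ and $y_l$. Its distance from the original origin does not increase. Since $0<h\le\delta^2/2$ on the cap, it also stays within $2\delta$ of $w_i$. It therefore stays in $N_{i-1}$, which $O_{i-1}$ fixes.

*(b) Move outward.* The segment from $(0,a)$ to $z_i^*$ lies in the interior of $N_{i-1}$ and within $\delta$ of $w_i$. The set $Q$ is bounded and lies in $\{h\le0\}$. Hence lines that pass near this segment and are nearly parallel to $\{h=0\}$ miss $Q$. Drag the collapsed point to $z_i^*$ along a zigzag of such lines. Keep the zigzag so close to the segment that it stays in $N_{i-1}$ and within $2\delta$ of $w_i$.

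*(c) Move out of the way.* The compact convex set
$$Q'=\{z:z_1\ge-(i-1)/S,\ |z|\le r_{i+1}\}$$
contains $N_i$ and $o_1,\dots,o_{i-1}$, but neither $z_i^*$ nor $o_i$. Through each of these two points, take a hyperplane that misses $Q'$. After a slight tilt, the two hyperplanes meet at some point $z''$. Perform two nested hidden drags that fix $Q'$, from $z_i^*$ to $z''$ and from $z''$ to $o_i$. The outputs on $D$ do not change.

Divide the block between the two innermost copies, and call the two parts $I_i$ and $O_i$. They have the required properties, because $N_i\cup\{z_i^*\}\subset N_{i-1}$.

At all times, the output of a point $z\in D_i$ is within $2\delta$ of $w_i$, and hence within $4\delta$ of $z$. After stage $S$, the image of $D$ is $\{z_1^*,\dots,z_S^*\}$. □

## B PROOF OF PROPOSITION 3: COUNTING THE LAYERS

We use the proof of Theorem 2 with $d=0$ and $j=1$, which is allowed because $m\ge k+1\ge2$. For connectivity, take the homotopy of Section 3. For valleys, take the constant family $\theta_\omega=\theta$ and
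$$H_{\omega,t}=F_\theta+t\omega(f-F_\theta),$$
where $\mathcal L(f)<\min\{c,c'\}$, and follow the sides $\{0\}\times[0,1]$ and $P\times\{1\}$.

In both cases, accuracy is needed only at $t=1$ and at parameters where $H$ is constant in $t$. One round therefore suffices in Step 3 of Proposition 12. Lemma 11 is then used at most $2m$ times after each original layer. Two observations bound the cost of one use.

*Lemma 8 needs $6N$ cuts.* Tile the square $P\times[0,1]$ by a fine brick pattern, colored with three colors so that bricks of the same color are disjoint. Use one string $g_\alpha$ for each brick not contained in $U$, with $\lambda_\alpha=1$ on the brick and supported in a slight enlargement of it. Strings of the same color then have disjoint supports.

By Lemma 7, each string consists of $N$ pairs of cuts, after padding with cuts that are off. Strings of one color can share their layers: extend the affine functions $\ell$ continuously from the disjoint supports, and keep the cuts off elsewhere. The total is $6N$ cuts, or $12N$ layers.

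*Lemma 10 needs $2m$ applications of Lemma 8.* Refine the cover of $P=[0,1]$ into two classes of intervals, with disjoint closures within each class. Good directions are dense, so all the bases can be chosen in a small convex neighborhood of the standard basis. The bases of one class then extend to a continuous family of bases on $P$. For each class and each $l$, all terms of the class can be added simultaneously, in coordinates that depend on $\omega$.

One use of Lemma 11 thus inserts at most $12N(2m+1)+1$ layers. Including the original layer and the $m$ layers $\rho_l$, each original layer is replaced by at most
$$1+m+2m\big(12N(2m+1)+1\big)\le64m^2N$$
layers. The padding in Lemma 5 makes this number exactly $q=64m^2N$. □
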